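# One-Sided Differentiability of the Dip Statistic using a Four-Point Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dip of a sample is the uniform distance from its empirical distribution function to the unimodal distribution functions. Gradient methods for maximizing it rest on a theorem of Krause and Liebscher: at samples without ties, the dip has locally bounded one-sided partial derivatives. Their proof analyzes the algorithm that computes the dip. We give a short proof directly from the definition. The dip is a maximum, over quadruples of observations, of minima of explicit rational functions, and the theorem can be read off from this formula. The same argument yields one-sided derivatives in all directions and bounds the partial derivatives by $1/(2n\delta)$, where $n$ is the sample size and $\delta$ is the smallest spacing.

**Keywords.** Dip Test, Unimodality, Directional Derivative, Taut String, Projection Pursuit

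## 1 Introduction

Clusters in multivariate data can be found by looking for directions along which the data are far from unimodal. Krause & Liebscher [2005] proposed to do this by gradient ascent on the dip statistic of Hartigan & Hartigan [1985]. The main result of their analysis, their Theorem 3.17, states that the dip of a sample of distinct points has left and right partial derivatives with respect to every point, and that these derivatives are locally bounded.

A small example shows why the derivatives can only be one-sided. For $t$ near $0$, the sample $(0,1+t,3,4)$ has dip

$$\min\left\{\frac{2-t}{12},\ \frac{2-t}{12-4t}\right\},$$

as we verify in Example 3.6. At $t=0$ the right derivative is $-1/12$ and the left derivative is $-1/36$. Both expressions are smooth, and the kink comes from taking their minimum.

In this paper, we show that the general case has the same form. For each sample size, the dip is one fixed expression built from finitely many smooth functions by maxima and minima. These operations preserve one-sided differentiability, so there is no need to know which observations determine the dip, or how they change under a perturbation.

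Section 2 reviews earlier work. Section 3 states the formula and the differentiability theorem, and Section 4 applies them to projections. The proofs, in Appendix A, use only compactness and elementary properties of convex functions.

## 2 Approaches to the dip

Earlier work falls into two groups, according to whether it starts from the computation of the dip or from an extremal description.

**Approaches through the algorithm.** Hartigan & Hartigan [1985] characterize the best unimodal approximation by convex minorants and concave majorants. They derive an algorithm, implemented in [Hartigan, 1985], which they explain with a taut string. Krause & Liebscher [2005] infer from this algorithm that the dip is half the height of a *modal triangle*. They distinguish active, strongly active and inactive indices, and prove differentiability in special cases (their Lemmas 3.10, 3.13 and 3.15). The general case rests on the assertion that, after a small displacement, an index is either inactive or belongs to a single modal triangle. This step is attributed to geometry and is not worked out. Later applications, such as [Bauer *et al.*, 2023], quote their results, and we know of no other published proof of the theorem.

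Our argument keeps their expression for the height of a triangle. It needs neither the characterization nor the algorithm, and it dispenses with the classification of indices and with the displacement step.

**Extremal descriptions.** The excess mass statistic of Müller & Sawitzki [1991] is equivalent to the dip in one dimension (see [Cheng & Hall, 1998]), so it is known that the dip can be described by comparing masses of intervals. The comparison of a sparse interval with two denser neighbors already appears in the depth of Hartigan [1977]. It is also known that a taut string minimizes the number of modes within a tube [Davies & Kovac, 2004, Bauer *et al.*, 2014]. We borrow the string, and the way its corners touch the tube, from this literature.

Closest to our formula is the work of Cullinan & Powell [1982] and Cullinan [2010] on uniform approximation of discrete data. By analyzing an algorithm, Cullinan shows that the error of the best convex-concave fit is determined by four data points. Formula (2) below is an explicit version of this principle for distribution functions, and we do not claim the principle as new. Our contribution is a short direct proof of the formula and its use for differentiability. None of the results quoted in this section is assumed below.

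## 3 The dip statistic

**Definition 3.1.** A distribution function $G$ is *unimodal* if there is a point $m$, a *mode*, such that $G$ is convex on $(-\infty,m]$ and concave on $[m,\infty)$. An atom at $m$ is allowed. The *dip* of a distribution function $F$ is
$$\mathrm D(F)=\inf\{\|F-G\|_\infty : G \text{ a unimodal distribution function}\}.$$

Let $I_n$ be the open set of all $\xi=(x_1,\dots,x_n)\in\mathbb R^n$ with $x_1<\dots<x_n$. For $\xi\in I_n$ write
$$F_\xi=\frac1n\sum_{r=1}^n\chi_{[x_r,\infty)},\qquad \mathrm D(\xi)=\mathrm D(F_\xi),\qquad \delta(\xi)=\min_{r<n}\,(x_{r+1}-x_r).$$
Distinctness of the observations is also the standing assumption of [Krause & Liebscher, 2005, Section 3.2], and Example 3.7 shows that it is needed. For $n=1$ the dip is identically zero, so we assume $n\ge2$.

### 3.1 A formula for the dip

**Definition 3.2.** For $i<j<k$, let
$$T_{ijk}(\xi)=j-i-(k-i)\,\frac{x_j-x_i}{x_k-x_i} \tag{1}$$
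be the signed height of the point $(x_j,j)$ above the chord from $(x_i,i)$ to $(x_k,k)$. Put
$$W(\xi)=\max\Big\{0,\ \max_{i<j<k<l}\ \min\{T_{ijk}(\xi),\,-T_{jkl}(\xi)\}\Big\},$$
with $W=0$ if $n<4$.

A quadruple contributes to $W$ when its four points bend first downward and then upward, which the graph of a unimodal distribution function cannot do. The first lemma turns this observation into a lower bound.

**Lemma 3.3.** *Let $\xi\in I_n$. Every unimodal distribution function $G$ satisfies $\|F_\xi-G\|_\infty\ge(1+W(\xi))/(2n)$.*

The second lemma shows that there is no other obstruction.

**Lemma 3.4.** *Let $\xi\in I_n$. Some unimodal distribution function $G$ satisfies $\|F_\xi-G\|_\infty\le(1+W(\xi))/(2n)$.*

Together they give the *four-point formula*
$$\mathrm D(\xi)=\frac{1+W(\xi)}{2n}\qquad\text{for all }\xi\in I_n. \tag{2}$$

### 3.2 One-sided derivatives

The ranges of the maxima and minima in (2) do not depend on $\xi$, and each $T_{ijk}$ is smooth on $I_n$. This leads to the main result, which contains Theorem 3.17 of [Krause & Liebscher, 2005].

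**Theorem 3.5.** *For every $\xi\in I_n$ and $v\in\mathbb R^n$, the limit*
$$\mathrm D'(\xi;v)=\lim_{t\to0+}\frac{\mathrm D(\xi+tv)-\mathrm D(\xi)}{t}$$
*exists. In particular, both one-sided partial derivatives exist for every index $r$. They satisfy*
$$\left|\frac{\partial \mathrm D}{\partial_\pm x_r}(\xi)\right|\le\frac{1}{2n\,\delta(\xi)}. \tag{3}$$
*Hence the least common bound $M(\xi)$ of their absolute values is locally bounded on $I_n$.*

**Example 3.6.** Let $n=4$, with successive spacings $a,b,c$. Then $T_{123}=(b-a)/(b+a)$ and $-T_{234}=(b-c)/(b+c)$, so (2) becomes
$$\mathrm D(\xi)=\max\left\{\frac18,\ \frac{b}{4\,(b+\max\{a,c\})}\right\}.$$
The spacings $1+t,\,2-t,\,1$ give the example in Section 1. For $a=c=1<b$, the right derivative with respect to $x_2$ is $-1/(4(b+1))$. As $b\to1+$, its absolute value tends to $1/8=1/(2n\delta)$. Thus the constant in (3) cannot be improved in general. □

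**Example 3.7.** The sample $(0,0,0)$ has dip $0$. For $t>0$ the sample $(0,0,t)$ has dip at least $1/6$, because a unimodal distribution function is continuous at one of the two jumps. So the dip can be discontinuous at a tie, as Krause and Liebscher also note. Moreover, scale invariance gives $M(c\xi)=M(\xi)/c$ for $c>0$, so $M$ need not remain bounded as a tie is approached. □

## 4 Application to projection pursuit

For data $z_1,\dots,z_n\in\mathbb R^p$ and $a\in\mathbb R^p$, let $\mathrm D_Z(a)$ be the dip of the sample $a^Tz_1,\dots,a^Tz_n$. Krause & Liebscher [2005, Theorem 4.4] show that $\mathrm D_Z$ is continuous wherever the projected points are distinct. Since a change of $a$ moves all points at once, the directional form of Theorem 3.5 gives more.

**Corollary 4.1.** *If $a^Tz_1,\dots,a^Tz_n$ are distinct, then $\mathrm D_Z$ is Lipschitz near $a$ and has a one-sided derivative at $a$ in every direction.*

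## 5 Conclusions

We proved the one-sided differentiability of the dip without reference to its computation. A comparison of three intervals bounds the dip from below, and a shortest polygon attains the bound. The resulting formula holds on the whole set of samples without ties. It gives the existence of the derivatives, an explicit bound for them, and the corresponding properties of the projection index.

## A Proofs

Both lemmas use the same reformulation of (1). For $i<j<k<l$ and $w\in\mathbb R$, put
$$A=\frac{j-i-w}{x_j-x_i},\qquad B=\frac{k-j+w}{x_k-x_j},\qquad C=\frac{l-k-w}{x_l-x_k}.$$
Then
$$A-B=\frac{(x_k-x_i)(T_{ijk}-w)}{(x_j-x_i)(x_k-x_j)},\qquad C-B=\frac{(x_l-x_j)(-T_{jkl}-w)}{(x_k-x_j)(x_l-x_k)},$$
and therefore
$$B<\min\{A,C\}\iff w<\min\{T_{ijk},-T_{jkl}\}. \tag{4}$$

*Proof of Lemma 3.3.* Let $m$ be a mode of $G$, let $\mu$ be $n$ times the probability measure of $G$, and put $w=2n\|F_\xi-G\|_\infty-1$. We must show that $w\ge W(\xi)$. Away from $m$, the measure $\mu$ has a density $f$ which is nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$.

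For any interval $J$, the mass $\mu(J)$ differs from the number of observations in $J$ by at most $w+1$. Taking $J=\{x_r\}$ with $x_r\ne m$ gives $w\ge0$. For $i<j<k<l$ we also get
$$\mu([x_i,x_j])\ge j-i-w,\qquad \mu((x_j,x_k))\le k-j+w,\qquad \mu([x_k,x_l])\ge l-k-w.$$
Let $t\in(x_j,x_k)$. If $t<m$, then $f(t)$ is at least the mean of $f$ over $[x_i,x_j]$, so $f(t)\ge A$. If $t>m$, then likewise $f(t)\ge C$. The mean of $f$ over $(x_j,x_k)$ is at most $B$, so $B\ge\min\{A,C\}$. By (4), $w\ge\min\{T_{ijk},-T_{jkl}\}$. □

*Proof of Lemma 3.4.* Put $w=W(\xi)$ and $d=(1+w)/(2n)$. Since $T_{ijk}<j-i$, we have $0\le w<n-1$ and $0<d<1/2$. Consider the polygonal paths with vertices $(x_r,g_r)$, $1\le r\le n$, subject to
$$r\le g_r\le r+w,\qquad g_1=1+w,\qquad g_n=n.$$
By compactness there is a shortest one. Prolong its first and last segments to obtain a function $g$ on $\mathbb R$.

Call an index $r$ *upper* if $r=1$ or the slope of $g$ strictly increases at $x_r$. Call it *lower* if $r=n$ or the slope strictly decreases at $x_r$. Slightly raising a vertex at which the slope increases shortens the path, and so does slightly lowering one at which it decreases. Hence
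$$g_r=r+w\ \text{ for upper } r,\qquad g_r=r\ \text{ for lower } r. \tag{5}$$

*The function $g$ is first convex and then concave.* Suppose that a lower index $j$ precedes an upper index $k$. Choose such a pair with $k-j$ minimal, so that $g$ is linear on $[x_j,x_k]$. Let $i$ be the last upper index before $j$, and let $l$ be the first lower index after $k$. These exist because $1$ is upper and $n$ is lower. Then $g$ is concave on $[x_i,x_k]$ with a corner at $x_j$, and convex on $[x_j,x_l]$ with a corner at $x_k$. By (5), its mean slopes over $[x_i,x_j]$, $[x_j,x_k]$ and $[x_k,x_l]$ are $A$, $B$ and $C$. Thus $B<\min\{A,C\}$, which by (4) contradicts $w=W(\xi)$. So all upper indices precede all lower ones. Consequently $g$ is convex to the left and concave to the right of some $m\in[x_1,x_n]$.

*All slopes of $g$ are positive.* Let $[x_p,x_q]$ be a maximal subinterval of $[x_1,x_n]$ on which $g$ has its smallest slope. Then $p$ is lower or equals $1$, and $q$ is upper or equals $n$. If $p$ is lower, then $g_p=p<q\le g_q$. If $q$ is upper, then $g_p\le p+w<q+w=g_q$. Otherwise $g_q-g_p=g_n-g_1=n-1-w>0$.

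Now set $G=\min\{1,\max\{0,\,g/n-d\}\}$. The increasing function $g/n-d$ equals $d$ at $x_1$ and $1-d$ at $x_n$. It is therefore truncated at $0$ only in its convex part and at $1$ only in its concave part, so $G$ is a unimodal distribution function. On $[x_r,x_{r+1})$ we have $F_\xi=r/n$ and
$$\frac rn-d\le G(x_r)\le G\le G(x_{r+1})\le\frac{r+1+w}{n}-d=\frac rn+d.$$
Finally, $0\le G\le d$ on $(-\infty,x_1)$ and $1-d\le G\le1$ on $[x_n,\infty)$. Hence $\|F_\xi-G\|_\infty\le d$. □

*Proof of Theorem 3.5.* If $\varphi$ and $\psi$ have finite right derivatives at $0$, then so do $\max\{\varphi,\psi\}$ and $\min\{\varphi,\psi\}$, and each of these derivatives equals $\varphi'_+(0)$ or $\psi'_+(0)$. Indeed, if $\varphi(0)\ne\psi(0)$, the same function is the larger one for all small $t\ge0$. If $\varphi(0)=\psi(0)$, the difference quotient of the maximum or minimum is the maximum or minimum of the difference quotients.

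Apply this repeatedly to (2) along $t\mapsto\xi+tv$. It follows that $\mathrm D'(\xi;v)$ exists, and that it equals $0$ or $\pm\frac1{2n}\langle\nabla T_{ijk}(\xi),v\rangle$ for some $i<j<k$. By (1), the only nonzero partial derivatives of $T_{ijk}$ are those in $x_i,x_j,x_k$. They equal $s(1-\lambda)$, $-s$ and $s\lambda$, where
$$\lambda=\frac{x_j-x_i}{x_k-x_i}\in(0,1),\qquad 0<s=\frac{k-i}{x_k-x_i}\le\frac1{\delta(\xi)}.$$
Taking for $v$ the coordinate vectors and their negatives gives (3). Since $\delta$ is positive and continuous on $I_n$, the function $M$ is locally bounded. □

*Proof of Corollary 4.1.* Near $a$ the order of the projected points is constant, so the sorted sample is a linear function of the projection vector, with values in $I_n$. Theorem 3.5 gives the derivatives. The Lipschitz property follows from (2), because smooth functions are locally Lipschitz and finite maxima and minima preserve this property. □
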